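\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Hh}{\mathbf{H}}
\begin{document}

\begin{frontmatter}

\title{A Ramshaw-Mesina Iteration of Arbitrary Order\\ with One Solve per Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ramshaw-Mesina update requires no pressure solve but, applied once per time
step, it perturbs incompressibility at first order. We show that a longer
update, still pointwise, removes this limit. Let $\partial$ be the backward
difference, $D$ a sectorial difference formula of order $k$ and $\hat u^{n}$ an
extrapolated velocity. A step of size $\tau$ for the no-slip Navier-Stokes
equations is
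\[
\left\{
\begin{array}{ll}
\text{Step 1:} & Du^{n}-\nu\triangle u^{n}+\hat u^{n}\cdot\nabla\hat u^{n}+\nabla p^{n}=f^{n},\\[2pt]
\text{Step 2:} & \partial^{r}(\partial+2r\varepsilon)p^{n+1}
+(\partial+\varepsilon)^{r}(\alpha^{2}+\beta\partial)\nabla\cdot u^{n}=0.
\end{array}
\right.
\]
Let $r\geq2$, let $\beta+\alpha^{2}$ be a small multiple of $\nu$ and let
$\varepsilon$ be a small multiple of $\sqrt{\tau}$. For sufficiently regular
solutions, accurate starting values and small $\tau$, the velocity and pressure
errors are $O(\tau^{k}+\tau^{r/2})$ on any bounded Lipschitz domain. Every order
is thus reached with one Helmholtz solve per velocity component and step. With
inf-sup stable finite elements and a parabolic CFL condition, Step 1 may be
made explicit. A periodic example shows that, for pressures with $r$ time
derivatives in $L^{2}$, no linear update with scalar coefficients improves the
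exponent $r/2$ in the pressure error.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Ramshaw and Mesina \cite{RM91} combined penalization and artificial compression
in the pressure law $p_{t}+\beta\nabla\cdot u_{t}+\alpha^{2}\nabla\cdot u=0$.
With explicit time stepping, they observed divergence errors that were smaller
by several orders of magnitude. \c{C}{\i}b{\i}k and Layton \cite{CL24} put a
discrete form of this law into the Uzawa iteration. They proved convergence for
$\beta+\alpha^{2}<1/M$, where $M$ bounds the Schur complement, found no gain over
Uzawa in their tests, and pointed to explicit velocity steps as the place to look
for one. Behind this lies a basic question. \emph{How accurately can an
incompressible flow be computed if each time step consists of one velocity step
and one pointwise pressure update?}

Write $\partial v^{n}=v^{n}-v^{n-1}$. The update of \cite{CL24} is
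$\partial p^{n+1}+(\alpha^{2}+\beta\partial)\nabla\cdot u^{n}=0$, after a shift of
the velocity index that puts $u^{n}$ and $p^{n}$ at the same time $t_{n}=n\tau$. Since
$\alpha^{2}$ is bounded, it leaves $\nabla\cdot u\approx-\tau p_{t}/\alpha^{2}$. Simply
raising the order of the pressure derivative fails. On an inviscid Fourier mode
$e^{\mu t+i\xi\cdot x}$, the law $\partial_{t}^{r}p+\alpha^{2}\nabla\cdot u=0$ gives
$\mu^{r+1}=-\alpha^{2}|\xi|^{2}$, which has a growing root once $r\geq2$. We consider
instead
\begin{equation}\label{eq:method}
\left\{
\begin{array}{ll}
\text{Step 1:} & Du^{n}-\nu\triangle u^{n}+\hat u^{n}\cdot\nabla\hat u^{n}+\nabla p^{n}=f^{n},
\quad u^{n}|_{\partial\Omega}=0,\\[4pt]
\text{Step 2:} & \partial^{r}(\partial+2r\varepsilon)p^{n+1}
+(\partial+\varepsilon)^{r}(\alpha^{2}+\beta\partial)\nabla\cdot u^{n}=0.
\end{array}
\right.
\end{equation}
Here $D$ approximates $d/dt$ to order $k$, and $\hat u^{n}=(1-\partial^{k})u^{n}$ involves
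only earlier velocities. For $r=0$, Step 2 is the Ramshaw-Mesina update. For $r>0$ it
adds $r$ running sums, one for each factor $1+\varepsilon\partial^{-1}$, and a damping term.
Step 1 consists of uncoupled scalar Helmholtz problems.

The idea is that, in a bounded domain, the artificial sound waves have frequencies
of order at least $\tau^{-1/2}$, while a smooth flow varies at frequencies of order
one. We place the frequency $\varepsilon/\tau$ just below the acoustic range. Below it, Step
2 contains $r$ differences of the pressure and is very accurate. Above it,
Step 2 is a damped Ramshaw-Mesina update and is stable.

Section 2 assumes $\beta+\alpha^{2}\leq c_{0}/M$ and $\varepsilon$ sufficiently small. It proves
stability for the Stokes problem at every time step size. For $r\geq 2$,
$\varepsilon$ proportional to $\sqrt{\tau}$, regular solutions and accurate starting values, it
proves the error bound $O(\tau^{k}+\tau^{r/2})$ for the Navier-Stokes equations. Both
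results extend to an explicit Step 1 under a parabolic CFL condition. Section 3
shows that the exponent $r/2$ is optimal. So $r=2k$ gives order $k$ for every $k$, and
the price, $2k$ time derivatives of the pressure, cannot be lowered for linear
updates with scalar coefficients.

\textbf{Some related work}. The Ramshaw-Mesina law is analyzed for the
Navier-Stokes equations in \cite{CSL24}. The closest high order methods are those
of Guermond and Minev \cite{GM15,GM17}. They also avoid a pressure solve, but
reach order $k$ with $k$ velocity solves per step. High order can also be bought
with a very large implicit grad-div term, which couples the velocity components
and spoils the conditioning. The recent artificial compression method
\cite{Anon26} uses one velocity solve per step and has order two; higher orders are
left there to future work. Among methods with a pressure Poisson solve (see
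\cite{GMS06}), Huang and Shen \cite{HS25} prove orders two to four on $C^{3}$ domains.
They use stronger norms than ours and need only $k$ time derivatives of the pressure. Shen
\cite{S93} observed the instability caused by higher pressure derivatives in
projection methods. To our knowledge, no order above two has been proved for a method with
one Helmholtz solve per component and a pointwise pressure update.

Several ingredients are borrowed. A damping term in the pressure equation is used
by Ohwada and Asinari \cite{OA10}. Tracking a signal by repeated integration is the
internal model principle of control theory \cite{FW76}, and the use of passivity at
some frequencies and small gain at others appears in \cite{GAL07}. For the
treatment of multistep methods by Parseval's identity see Lubich \cite{L91}. Section 3
uses a classical way of bounding a polynomial between grid points \cite{EZ64}.

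\section{Proof of convergence}

We add a time derivative and a nonlinearity to the framework of \cite{B06,CL24}. Let
$\V\subset\Hh\subset\V^{\ast}$, with dense inclusions, and $P$ be real Hilbert spaces. The norms of $\Hh$
and $P$ are both written $|\cdot|$. Let $A:\V\rightarrow\V^{\ast}$ be bounded, symmetric and
coercive, with
\[
\|v\|^{2}:=\langle Av,v\rangle\geq\lambda|v|^{2},\qquad\lambda>0,
\]
and let $\|\cdot\|_{\ast}$ be the dual norm. Let $B:\V\rightarrow P$ be bounded. We assume that the Schur
complement $\mathcal{A}=BA^{-1}B^{\ast}$ satisfies, with $m>0$,
\begin{equation}\label{eq:Schur}
m|q|^{2}\leq(\mathcal{A}q,q)=\|B^{\ast}q\|_{\ast}^{2}\leq M|q|^{2}\quad\text{for all }q\in P.
\end{equation}
In particular $|Bv|^{2}\leq M\|v\|^{2}$. Let $b:\V\times\V\rightarrow\V^{\ast}$ be bounded and bilinear.
The problem is
\begin{equation}\label{eq:NSE}
u^{\prime}+Au+b(u,u)+B^{\ast}p=f,\qquad Bu=0.
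\end{equation}
For flow in a bounded Lipschitz domain in two or three dimensions,
$\V=H_{0}^{1}(\Omega)$, $\Hh=L^{2}(\Omega)$, $P=L_{0}^{2}(\Omega)$, $A=-\nu\triangle$, $B=-\nabla\cdot$ and
$M=1/\nu$. We take $b(v,w)=v\cdot\nabla w$, with or without the term $\frac12(\nabla\cdot v)w$.
Conforming inf-sup stable finite element spaces also qualify, with $m,M,\lambda$
independent of the mesh. The case $b=0$ is the Stokes problem.

\textbf{The difference formula}. Let $\mathbb{D}=\{z\in\mathbb{C}:|1-z|<1\}$. We take
$D=\tau^{-1}\partial\,d(\partial)$, where $d$ is a real polynomial such that, for some $k\geq1$ and
$\theta_{0}>0$,
\begin{equation}\label{eq:formula}
\begin{gathered}
zd(z)=-\log(1-z)+O(z^{k+1})\ \text{ as }z\rightarrow0,\\
d\neq0\ \text{ on }\overline{\mathbb{D}},\qquad|\arg(zd(z))|\leq\pi-\theta_{0}\ \text{ on }\mathbb{D}.
\end{gathered}
\end{equation}
For $k\leq6$ the BDF formula $d_{k}(z)=\sum_{j=1}^{k}z^{j-1}/j$ has these properties
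\cite[Section V.2]{HW96}. For any $k$ one may use the longer formula
\[
d=1+(d_{k}-1)\left(1-(1-\Phi)^{k}\right),\qquad\Phi(z)=\frac{1}{I}\sum_{i=0}^{I-1}(1-z)^{i}.
\]
Indeed, $1-\Phi=O(z)$ gives the order. On $\overline{\mathbb{D}}$ we have $|\Phi|\leq1$ and
$|z\Phi|\leq2/I$, so $|d-1|\leq C_{k}|z\Phi|\leq1/2$ for large $I$.

\textbf{The iteration}. Fix an integer $r\geq2$ and $\vartheta\in\{0,1\}$. For $n\geq1$ we consider
\begin{equation}\label{eq:scheme}
\left\{
\begin{array}{l}
Du^{n}+(1-\vartheta\partial^{k})Au^{n}+b(\hat u^{n},\hat u^{n})+B^{\ast}p^{n}=f^{n},\\[4pt]
\partial^{r}(\partial+2r\varepsilon)p^{n+1}=(\partial+\varepsilon)^{r}(\alpha^{2}+\beta\partial)Bu^{n}.
\end{array}
\right.
\end{equation}
The choice $\vartheta=0$ is (\ref{eq:method}). For $\vartheta=1$ the viscous term is $A\hat u^{n}$ and
Step 1 is explicit. With $d=1$ and $k=1$ it is then a Richardson step, as
proposed in \cite{CL24}. The starting data are velocities $u^{n}$ for $-J<n\leq0$, where
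$J=\max\{k,1+\deg d\}$, and a $P$-valued polynomial $\tilde p$ of degree less than $r$. We
set $p^{n}=\tilde p(t_{n})$ for $n\leq1$. In Step 2, $Bu^{n}$ is read as $0$ for $n\leq0$.

The parameters $\alpha>0$, $\beta\geq0$, $\varepsilon>0$ are to satisfy
\begin{gather}
\beta+\alpha^{2}\leq\frac{c_{0}}{M},\qquad
\varepsilon\left(1+\frac{\varepsilon}{\lambda\tau}\right)\leq c_{0}\alpha^{2}m,\label{eq:cond}\\
\text{and, only if }\vartheta=1,\qquad\tau\|v\|^{2}\leq c_{0}|v|^{2}\ \text{ for all }v\in\V.\label{eq:CFL}
\end{gather}
The constant $c_{0}\in(0,1]$ is fixed in Lemma \ref{lem:resolvent} and depends only on
$d,k,r$. For accuracy we choose
\begin{equation}\label{eq:eps}
\varepsilon=\sigma\sqrt{\tau},\qquad\tau\leq1,\qquad\sigma>0\text{ fixed},\qquad
\sigma^{2}\leq\tfrac12c_{0}\alpha^{2}m\lambda.
\end{equation}
The second inequality in (\ref{eq:cond}) then holds for all small $\tau$.

For a sequence in $X=\V,\Hh,P$ or $\V^{\ast}$, put
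$[v]_{X}^{2}=\tau\sum_{n=1}^{N}\|v^{n}\|_{X}^{2}$, and abbreviate $[\cdot]_{\V^{\ast}}$ to $[\cdot]_{\ast}$. The
letter $C$ denotes constants depending only on $d,k,r$. The symbol $\lesssim$ allows
dependence also on $\alpha,\beta,\sigma,m,M,\lambda$. We prove the following two theorems.

\begin{theorem}\label{thm:stab}
Let $b=0$, let the starting data vanish, and assume (\ref{eq:cond}), (\ref{eq:CFL}). Then,
for every $\tau>0$ and $N\geq1$,
\[
[u]_{\V}\leq C[f]_{\ast}.
\]
If also (\ref{eq:eps}) holds, $f^{n}\in\Hh$, and $f^{n}=0$ for $n\leq0$, then
\[
[Bu]_{P}\lesssim\tau^{(r+1)/2}\,[\tau^{-r}\partial^{r}f]_{\Hh}.
\]
\end{theorem}

The second bound does not involve the order $k$. For smooth Stokes flow started
from rest, even forward Euler steps satisfy incompressibility to any prescribed order.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:cond})--(\ref{eq:eps}) and put $s=\min\{k,r/2\}$. Let $(u,p)$ solve
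(\ref{eq:NSE}) on $[-1,T]$, let $N\tau\leq T$, and put $e^{n}=u^{n}-u(t_{n})$. Suppose that, for some
$\Lambda$:
\begin{enumerate}
\item[(a)] On $(-1,T)$, the norms of $u$ in $H^{k+1}(\Hh)\cap H^{k}(\V)$ and of $p$ in $H^{r}(P)$ are at
most $\Lambda$. If $\vartheta=1$, so is the norm of $Au$ in $H^{k}(\Hh)$.
\item[(b)] The operator $L(t)w=b(u(t),w)+b(w,u(t))$ satisfies $\|L(t)w\|_{\ast}\leq\Lambda|w|$ and
$|L(t)w|\leq\Lambda\|w\|$ for all $t$ and all $w\in\V$.
\item[(c)] $[f^{n}-f(t_{n})]_{\Hh}\leq\Lambda\tau^{s}$ and, for $-J<n\leq0$ and $0\leq j<r$,
\[
|e^{n}|\leq\Lambda\tau^{s+1/2},\qquad\|e^{n}\|\leq\Lambda\tau^{s},\qquad
|\tilde p^{(j)}(0)-p^{(j)}(0)|\leq\Lambda\tau^{s-j/2}.
\]
\end{enumerate}
Then, for $\tau\leq\tau_{0}$,
\begin{equation}\label{eq:error}
\max_{1\leq n\leq N}|e^{n}|+[e]_{\V}+[p^{n}-p(t_{n})]_{P}\leq C_{\ast}\tau^{s}.
\end{equation}
The constants $\tau_{0},C_{\ast}>0$ depend only on $d,k,r,\alpha,\beta,\sigma,m,M,\lambda,\|b\|,\Lambda,T$.
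\end{theorem}

For the Navier-Stokes equations, (b) holds if $u(t)$ is bounded in
$L^{\infty}(\Omega)\cap W^{1,3}(\Omega)$. This follows from H\"older's inequality and $H^{1}\subset L^{6}$,
after moving the derivatives off $w$ for the first bound. No $H^{2}$ regularity and no small
data are needed. If $p$ is $C^{r}$ near $t=0$, then (c) holds for the polynomial $\tilde p$ that
interpolates $O(\tau^{s})$ approximations of $p$ at the $r$ times $-j\sqrt{\tau}$, $0\leq j<r$.

For the proofs we complexify the spaces and use generating functions
$\sum_{n}v^{n}\zeta^{n}$, $|\zeta|<1$. Then $\partial$ becomes multiplication by $z=1-\zeta\in\mathbb{D}$. Note that
$\re z\geq1-|\zeta|>0$ and $|z|<2$. With zero starting data, Step 2 becomes $p=KBu$, where
\[
K=\frac{\zeta(\alpha^{2}+\beta z)}{Z},\qquad
Z=\frac{z^{r}(z+2r\varepsilon)}{(z+\varepsilon)^{r}}.
\]
The first lemma expresses the two faces of Step 2.

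\begin{lemma}\label{lem:filter}
Let $\re z>0$. Then
\begin{equation}\label{eq:Zsmall}
|Z|\leq|z|+2r\varepsilon,\qquad|Z|\leq2r\varepsilon^{1-r}|z|^{r},\qquad
|zZ|\leq2r\varepsilon^{2-r}|z|^{r}.
\end{equation}
If $|z|\geq8r\varepsilon$, then
\begin{equation}\label{eq:Zlarge}
\re Z\geq r\varepsilon/2,\qquad|z|/2\leq|Z|\leq2|z|.
\end{equation}
\end{lemma}

\begin{proof}
Since $\re z>0$, we have $|z+\varepsilon|\geq\max\{|z|,\varepsilon\}$ and
$|z+2r\varepsilon|\leq2r|z+\varepsilon|$. With $r\geq2$ this gives (\ref{eq:Zsmall}). Next, $Z=zg(\varepsilon/z)$
with $g(x)=(1+2rx)(1+x)^{-r}$, $g(0)=1$ and $g^{\prime}(0)=r$. For $\re x\geq0$ and
$|x|\leq1/(8r)$,
\[
|g^{\prime\prime}(x)|\leq4r^{2}+\tfrac54r(r+1)\leq8r^{2},\qquad\text{so}\qquad
|g(x)-1-rx|\leq4r^{2}|x|^{2}\leq\tfrac12r|x|.
\]
Hence $|Z-z-r\varepsilon|\leq r\varepsilon/2$ for $|z|\geq8r\varepsilon$, which gives (\ref{eq:Zlarge}).
\end{proof}

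The key step is a bound, uniform on $\mathbb{D}$, for the inverse of
\[
\mathcal{T}(z)=\tau^{-1}zd(z)+(1-\vartheta z^{k})A+K(z)B^{\ast}B:\ \V\rightarrow\V^{\ast}.
\]

\begin{lemma}\label{lem:resolvent}
There is a $c_{0}$, depending only on $d,k,r$, such that (\ref{eq:cond}) and (\ref{eq:CFL}) make
$\mathcal{T}(z)$ invertible for all $z\in\mathbb{D}$. If $\mathcal{T}(z)v=F$, then
\begin{equation}\label{eq:res1}
\tau^{-1}(\re z)|v|^{2}+\|v\|^{2}\leq C\|F\|_{\ast}^{2}.
\end{equation}
If also (\ref{eq:eps}) holds and $F=F_{1}+F_{2}$ with $F_{1}\in\Hh$, then $\pi=KBv$ satisfies
\begin{equation}\label{eq:res2}
|\pi|\lesssim|F_{1}|+\tau^{-1/4}\|F_{2}\|_{\ast}.
\end{equation}
\end{lemma}

\begin{proof}
Testing the equation with $v$ gives
\begin{equation}\label{eq:tested}
a+K|Bv|^{2}=\langle F,v\rangle,\qquad a:=\tau^{-1}zd(z)|v|^{2}+(1-\vartheta z^{k})\|v\|^{2}.
\end{equation}
Put $E=\tau^{-1}|z||v|^{2}+\|v\|^{2}$. For $x,y\geq0$ and $|\varphi|\leq\pi-\theta_{0}$ we have
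$|xe^{i\varphi}+y|\geq(x+y)\sin(\theta_{0}/2)$. So (\ref{eq:formula}) gives $|a|\geq2c_{1}E$ when
$\vartheta=0$, with $c_{1}>0$ depending only on $d$. When $\vartheta=1$, (\ref{eq:CFL}) bounds the
extra term by $|z|^{k}\|v\|^{2}\leq2^{k-1}c_{0}E$. For small $c_{0}$, in both cases,
\begin{equation}\label{eq:basic}
c_{1}E\leq|\langle F,v\rangle|+|K||Bv|^{2}.
\end{equation}
Choose $z_{1}\in(0,1/2]$, depending only on $d,k$, such that
$\re\left((1-\vartheta z^{k})/d(z)\right)\geq3/4$ for $|z|\leq z_{1}$. By (\ref{eq:cond}),
$\varepsilon\leq c_{0}$, so we may assume $8r\varepsilon\leq z_{1}$. For $|z|\leq z_{1}$ we have
$|\zeta|\geq1/2$ and therefore
\begin{equation}\label{eq:Klower}
|K|\geq\alpha^{2}/(2|Z|).
\end{equation}
We split $\mathbb{D}$ into three ranges.

\emph{Low frequencies, $|z|\leq8r\varepsilon$.} The equation reads
$B^{\ast}\pi=F-\tau^{-1}zd(z)v-(1-\vartheta z^{k})Av$. By (\ref{eq:Schur}) and
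$\|v\|_{\ast}^{2}\leq|v|^{2}/\lambda$,
\begin{equation}\label{eq:low1}
m|\pi|^{2}\leq C\left(\|F\|_{\ast}^{2}+SE\right),\qquad S:=1+\frac{|z|}{\lambda\tau}.
\end{equation}
By (\ref{eq:Zsmall}) and (\ref{eq:Klower}), $1/|K|\leq20r\varepsilon/\alpha^{2}$. Hence, using
(\ref{eq:cond}),
\[
|K||Bv|^{2}=\frac{|\pi|^{2}}{|K|}\leq\frac{C\varepsilon}{\alpha^{2}m}\left(\|F\|_{\ast}^{2}+SE\right)
\leq\frac{C\varepsilon}{\alpha^{2}m}\|F\|_{\ast}^{2}+Cc_{0}E.
\]
For small $c_{0}$ the last term is absorbed in (\ref{eq:basic}), leaving
\begin{equation}\label{eq:low2}
E\leq C|\langle F,v\rangle|+\frac{C\varepsilon}{\alpha^{2}m}\|F\|_{\ast}^{2}.
\end{equation}
Since $\varepsilon\leq\alpha^{2}m$, it follows that $E\leq C\|F\|_{\ast}^{2}$.

\emph{Middle frequencies, $8r\varepsilon\leq|z|\leq z_{1}$.} Write $K/d=\alpha^{2}/Z+K_{1}$. Since
$d(0)=1$, (\ref{eq:Zlarge}) gives
\[
|K_{1}|=\frac{|\zeta(\alpha^{2}+\beta z)/d(z)-\alpha^{2}|}{|Z|}\leq C(\beta+\alpha^{2}).
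\]
Thus $|K_{1}||Bv|^{2}\leq Cc_{0}\|v\|^{2}\leq\|v\|^{2}/4$ for small $c_{0}$. Also
$\re(1/Z)\geq r\varepsilon/(2|Z|^{2})$. Divide (\ref{eq:tested}) by $d(z)$ and take real parts:
\begin{equation}\label{eq:mid}
\frac{\re z}{\tau}|v|^{2}+\frac12\|v\|^{2}+\frac{\alpha^{2}r\varepsilon}{2|Z|^{2}}|Bv|^{2}
\leq C|\langle F,v\rangle|.
\end{equation}

\emph{High frequencies, $|z|\geq z_{1}$.} Here $|Z|\geq z_{1}/2$, so $|K|\leq C(\beta+\alpha^{2})$ and
$|K||Bv|^{2}\leq Cc_{0}E$. For small $c_{0}$, (\ref{eq:basic}) gives $E\leq C\|F\|_{\ast}^{2}$.

This fixes $c_{0}$ and proves (\ref{eq:res1}) in all three ranges. The adjoint of $\mathcal{T}(z)$ is
$\mathcal{T}(\bar z)$, which obeys the same bound, so $\mathcal{T}(z)$ is invertible.

Now assume (\ref{eq:eps}). By linearity, (\ref{eq:res2}) follows if we show
$|\pi|^{2}\lesssim\tau^{-1/2}\|F\|_{\ast}^{2}$ for all $F$ and $|\pi|\lesssim|F|$ for $F\in\Hh$. At high
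frequencies $|\pi|\lesssim\|v\|\lesssim\|F\|_{\ast}$, which gives both.

At low frequencies $S\lesssim\tau^{-1/2}$, so (\ref{eq:low1}) gives the first bound. For $F\in\Hh$,
insert $\lambda S|v|^{2}\leq E$ into (\ref{eq:low2}) to get
$E\lesssim|F|(E/S)^{1/2}+\varepsilon|F|^{2}$. Then $SE\lesssim(1+S\varepsilon)|F|^{2}\lesssim|F|^{2}$, and
(\ref{eq:low1}) gives the second.

At middle frequencies $|\pi|\lesssim|Bv|/|Z|$, so (\ref{eq:mid}) yields
\begin{equation}\label{eq:damping}
\varepsilon|\pi|^{2}\lesssim|\langle F,v\rangle|.
\end{equation}
With (\ref{eq:res1}) this gives the first bound. For $F\in\Hh$, note that
$|K||Bv|^{2}=|\pi|^{2}/|K|\lesssim|z||\pi|^{2}$ by (\ref{eq:Zlarge}) and (\ref{eq:Klower}). Hence
(\ref{eq:basic}) and (\ref{eq:damping}) give
\[
|v|^{2}\lesssim\frac{\tau}{|z|}|F||v|+\tau|\pi|^{2}\lesssim\frac{\tau}{\varepsilon}|F||v|.
\]
So $|v|\lesssim\sqrt{\tau}|F|$, and (\ref{eq:damping}) gives $|\pi|\lesssim|F|$.
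\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Set $f^{n}=0$ for $n>N$. This does not affect the first $N$ steps. The generating
functions satisfy $\mathcal{T}u=f$ as formal power series in $\zeta$. Since $\mathcal{T}^{-1}$ is analytic for
$|\zeta|<1$, the series for $u$ converges there and equals $\mathcal{T}^{-1}f$. Integrate
(\ref{eq:res1}) over $|\zeta|=\rho$, use Parseval's identity and let $\rho\uparrow1$. This proves
the first bound.

For the second, continue $f$ instead so that $\partial^{r}f^{n}=0$ for $n>N$. On $|\zeta|=\rho\geq1/2$,
(\ref{eq:Zsmall}) and (\ref{eq:res2}) give
\[
|Bu|=|p|/|K|\lesssim\varepsilon^{1-r}|z|^{r}|p|\lesssim\varepsilon^{1-r}|z^{r}f|.
\]
Since $\varepsilon^{1-r}\lesssim\tau^{(r+1)/2}\tau^{-r}$, Parseval's identity applies as before.
\end{proof}

The error analysis must allow a defect in Step 2. It also uses a weight in
place of Gronwall's lemma. For $0<\gamma\tau\leq1/2$ put $\rho=1-\gamma\tau$ and
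$[v]_{X,\gamma}=[\rho^{n}v^{n}]_{X}$.

\begin{lemma}\label{lem:time}
Assume (\ref{eq:cond})--(\ref{eq:eps}). Let $v^{n},\pi^{n},y^{n}$ vanish for $n\leq0$ and satisfy, for
$1\leq n\leq N$,
\begin{equation}\label{eq:linear}
\left\{
\begin{array}{l}
Dv^{n}+(1-\vartheta\partial^{k})Av^{n}+B^{\ast}\pi^{n}=F^{n}=F_{1}^{n}+F_{2}^{n},\\[4pt]
\partial^{r}(\partial+2r\varepsilon)(\pi^{n}+y^{n})=(\partial+\varepsilon)^{r}(\alpha^{2}+\beta\partial)Bv^{n-1}.
\end{array}
\right.
\end{equation}
Put $Y=\tau^{-r/2}[\partial^{r}y]_{P,\gamma}$. Then, with constants independent of $\gamma$ and $N$,
\begin{align}
[v]_{\V,\gamma}+\sqrt{\gamma}\,[v]_{\Hh,\gamma}&\lesssim[F]_{\ast,\gamma}+Y,\label{eq:time1}\\
[\pi]_{P,\gamma}&\lesssim[F_{1}]_{\Hh,\gamma}+\tau^{-1/4}[F_{2}]_{\ast,\gamma}+Y.\label{eq:time2}
\end{align}
\end{lemma}

\begin{proof}
Continue the data so that $F_{1}^{n}$, $F_{2}^{n}$ and $\partial^{r}y^{n}$ vanish for $n>N$, and solve
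(\ref{eq:linear}) for all $n$. The generating functions satisfy $\pi+y=KBv$ and
$\mathcal{T}v=F+B^{\ast}y$, so they converge for $|\zeta|<1$.

The operator $R=A^{-1}B^{\ast}\mathcal{A}^{-1}$ satisfies $BRq=q$ and $\|Rq\|^{2}\leq|q|^{2}/m$. On
$|\zeta|=\rho$ put $w=Ry/K$ and $\eta=\tau^{-r/2}|z^{r}y|$. There $1/|K|\lesssim|Z|$, so
(\ref{eq:Zsmall}) gives
\[
\|w\|\lesssim\varepsilon^{1-r}|z^{r}y|\lesssim\sqrt{\tau}\,\eta,\qquad
\tau^{-1}|z|\|w\|\lesssim\tau^{-1}\varepsilon^{2-r}|z^{r}y|\lesssim\eta.
\]
Moreover $\pi=KB(v-w)$ and
\[
\mathcal{T}(v-w)=\left(F_{1}-\tau^{-1}zd(z)w\right)+\left(F_{2}-(1-\vartheta z^{k})Aw\right).
\]
Apply Lemma \ref{lem:resolvent}, noting that $\re z\geq\gamma\tau$ and
$\sqrt{\gamma}|w|\lesssim\sqrt{\gamma\tau}\,\eta\leq\eta$. We obtain
\[
\|v\|+\sqrt{\gamma}|v|\lesssim\|F\|_{\ast}+\eta,\qquad
|\pi|\lesssim|F_{1}|+\tau^{-1/4}\|F_{2}\|_{\ast}+\eta.
\]
Parseval's identity on $|\zeta|=\rho$ gives the result.
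\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In this proof $\lesssim$ may also depend on $\|b\|,\Lambda,T$. We take $\tau$ so small that $J\tau\leq1$ and
$\sqrt{\tau}\leq T$. Note that $s\geq1$.

\emph{The starting pressure.} Let $p_{0}$ be the Taylor polynomial of $p$ at $0$ of degree
$r-1$. Let $\chi$ be smooth, equal to $1$ near $0$ and zero on $[1,\infty)$. For $t\geq0$ put
$\xi(t)=\chi(t/\sqrt{\tau})(\tilde p-p_{0})(t)$. By (c), $|\xi^{(j)}|\lesssim\tau^{s-j/2}$ for $0\leq j\leq r$.
Since $\xi$ is supported in $[0,\sqrt{\tau}]$,
\[
[\xi(t_{n})]_{P}\lesssim\tau^{s+1/4}.
\]
Define $y=p+\xi-\tilde p$ for $t>0$ and $y=0$ for $t\leq0$. For small $t>0$ we have $y=p-p_{0}$, so $y$ is
of class $H^{r}$ across $t=0$. Its $r$th derivative has $L^{2}$ norm $\lesssim1+\tau^{s-r/2}$. With
$y^{n}=y(t_{n})$ this gives
\[
Y\lesssim\tau^{-r/2}\,\tau^{r}\left(1+\tau^{s-r/2}\right)\lesssim\tau^{s}.
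\]

\emph{The error equations.} For $n\geq1$ put $v^{n}=e^{n}$ and $\pi^{n}=p^{n}-p(t_{n})-\xi(t_{n})$, and let
both vanish for $n\leq0$. Then $\pi^{n}+y^{n}=p^{n}-\tilde p(t_{n})$ for all $n$. Since
$\partial^{r}\tilde p(t_{n})=0$ and $Bu(t)=0$, the second equation of (\ref{eq:linear}) holds. Let
$e_{0}=e-v$ be the sequence of starting errors, and let
\[
w^{n}=\hat u^{n}-u(t_{n})=(1-\partial^{k})e^{n}-\partial^{k}u(t_{n}).
\]
Subtracting (\ref{eq:NSE}) from (\ref{eq:scheme}) gives the first equation of (\ref{eq:linear}), with
\begin{gather*}
F_{1}^{n}=G^{n}-L(t_{n})w^{n},\qquad F_{2}^{n}=-b(w^{n},w^{n})-B^{\ast}\xi(t_{n}),\\
G^{n}=f^{n}-f(t_{n})+u^{\prime}(t_{n})-Du(t_{n})+\vartheta\partial^{k}Au(t_{n})-De_{0}^{n}+\vartheta\partial^{k}Ae_{0}^{n}.
\end{gather*}
The terms with $e_{0}$ vanish for $n>J$ and are $O(\tau^{s-1/2})$ in $\Hh$. For $\vartheta=1$ this uses
$|Ae_{0}^{n}|\leq c_{0}\tau^{-1}|e_{0}^{n}|$, a consequence of (\ref{eq:CFL}). By Taylor's formula, (a) and
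(c), we have $[G]_{\Hh}\lesssim\tau^{s}$ and $[\partial^{k}u(t_{n})]_{\V}\lesssim\tau^{k}$. Since $\rho\leq1$, it follows
that, uniformly in $\gamma$,
\begin{equation}\label{eq:w}
[w]_{\V,\gamma}\lesssim[v]_{\V,\gamma}+\tau^{s},\qquad[w]_{\Hh,\gamma}\lesssim[v]_{\Hh,\gamma}+\tau^{s}.
\end{equation}

\emph{The velocity.} We show by induction on $N$ that
\begin{equation}\label{eq:induction}
\|w^{n}\|\leq\tau^{1/4}\quad\text{for }1\leq n\leq N.
\end{equation}
For $N=1$ and small $\tau$ this follows from $\|w^{1}\|\lesssim\tau^{s-1/2}$. If (\ref{eq:induction})
holds, then $[b(w,w)]_{\ast,\gamma}\lesssim\tau^{1/4}[w]_{\V,\gamma}$. By (\ref{eq:time1}), (\ref{eq:w}) and the
first bound in (b),
\[
[v]_{\V,\gamma}+\sqrt{\gamma}\,[v]_{\Hh,\gamma}\leq
C_{1}\left(\tau^{s}+[v]_{\Hh,\gamma}+\tau^{1/4}[v]_{\V,\gamma}\right),
\]
where $C_{1}$ is independent of $\gamma,\tau,N$. Take $\gamma=C_{1}^{2}$, and $\tau$ so small that
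$\gamma\tau\leq1/2$ and $C_{1}\tau^{1/4}\leq1/2$. Since $\rho^{n}\geq\exp(-2\gamma T)$ for $n\leq N$,
\[
[v]_{\V}\leq2C_{1}\exp(2\gamma T)\,\tau^{s}.
\]
In particular $\|v^{n}\|\lesssim\tau^{s-1/2}$ for $n\leq N$. Now $w^{N+1}$ involves only the errors $e^{n}$ with
$n\leq N$. So, if $t_{N+1}\leq T$, then $\|w^{N+1}\|\lesssim\tau^{s-1/2}\leq\tau^{1/2}$, with a constant
independent of $N$. For small $\tau$ this closes the induction. With $\gamma$ now fixed, the
weighted and unweighted norms are equivalent.

\emph{The pressure.} The second bound in (b), (\ref{eq:w}) and (\ref{eq:induction}) give
$[F_{1}]_{\Hh}\lesssim\tau^{s}$ and $[F_{2}]_{\ast}\lesssim\tau^{s+1/4}$. By (\ref{eq:time2}),
$[\pi]_{P}\lesssim\tau^{s}$, and hence $[p^{n}-p(t_{n})]_{P}\lesssim\tau^{s}$.

\emph{The maximum norm.} The first equation of (\ref{eq:linear}) now gives
$[Dv]_{\ast}\lesssim\tau^{s}$. By (\ref{eq:formula}), the Taylor coefficients of $1/d(1-\zeta)$ are absolutely
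summable, so $[\tau^{-1}\partial v]_{\ast}\lesssim\tau^{s}$. Summing
$|v^{n}|^{2}-|v^{n-1}|^{2}\leq2(\partial v^{n},v^{n})$ yields
\[
\max_{n\leq N}|v^{n}|^{2}\leq2[\tau^{-1}\partial v]_{\ast}[v]_{\V}\lesssim\tau^{2s}.
\]
This completes the proof of (\ref{eq:error}).
\end{proof}

We apply this to a full discretization. Let $\Omega$ be a Lipschitz polygon or polyhedron,
and let $(\V,P)$ be a conforming, uniformly inf-sup stable finite element pair on
quasi-uniform meshes of width $h$. Let the pair have order $\ell\geq2$ in $H^{1}\times L^{2}$, and let
$\Hh$ be $\V$ with the $L^{2}$ norm. The Stokes projection $(u_{h},p_{h})$ of a pair $(U,\Pi)$ with
$\nabla\cdot U=0$ and $U|_{\partial\Omega}=0$ then satisfies \cite[Chapter II]{GR86}
\begin{equation}\label{eq:proj}
\|U-u_{h}\|_{H^{1}}+\|\Pi-p_{h}\|_{L^{2}}\leq ch^{\ell}\left(\|U\|_{H^{\ell+1}}+\|\Pi\|_{H^{\ell}}\right).
\end{equation}

\begin{corollary}\label{cor:FE}
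Let $(U,\Pi)$ solve the no-slip Navier-Stokes equations on $[-1,T]$ and have
$\max\{k+1,r\}$ continuous time derivatives in $H^{\ell+1}\times H^{\ell}$. Run (\ref{eq:scheme}) with the
exact force, starting from $u^{n}=u_{h}(t_{n})$ and the Taylor polynomial of $p_{h}$ at $0$. Assume
(\ref{eq:cond})--(\ref{eq:eps}) and $h^{\ell}=O(\tau^{s})$. Then (\ref{eq:error}) holds for $u^{n}-U(t_{n})$ and
$p^{n}-\Pi(t_{n})$, with constants independent of $h$. In particular, the explicit method with
$r=\ell$, $2k\geq\ell$ and $\tau$ a small fixed multiple of $h^{2}$ has error $O(h^{\ell})$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $(u_{h},p_{h})$, with $f$ defined by (\ref{eq:NSE}). The projection
commutes with time derivatives. By (\ref{eq:proj}) and inverse inequalities, $u_{h}$ is bounded in
$L^{\infty}\cap W^{1,3}$, and $Au_{h}$ and its first $k$ time derivatives are bounded in $\Hh$. So (a) and
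(b) hold uniformly in $h$. The difference $f(t_{n})-f^{n}$ is the $L^{2}$ projection of
$(u_{h}-U)^{\prime}+b(u_{h}-U,u_{h})+b(U,u_{h}-U)$, which is $O(h^{\ell})$ in $L^{2}$. So (c) holds, and the
triangle inequality gives the claim. Finally, (\ref{eq:CFL}) holds if $\tau/h^{2}$ is small, by the
inverse inequality.
\end{proof}

The explicit method inverts only mass matrices. It thus attains the full order
of elements of any degree at the usual explicit time step scale $\tau\sim h^{2}$.

\section{A periodic test}

Theorem \ref{thm:main} asks for two time derivatives of the pressure per order of accuracy. We
show that no other choice of coefficients in Step 2 does better. Take the Stokes problem
with $\nu=1$ and $T=1$ for mean-zero, $2\pi$-periodic functions, so that $m=M=\lambda=1$. Keep Step 1,
with $\vartheta=0$, $f^{n}=f(t_{n})$ and zero starting values. Replace Step 2 by
\begin{equation}\label{eq:general}
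p^{n}=\sum_{i=1}^{n-1}c_{n,i}\,Bu^{i}.
\end{equation}
The real numbers $c_{n,i}$ are arbitrary and may depend on $\tau$. This covers every linear
recursion with scalar coefficients, of any length and with coefficients varying in time.

\begin{theorem}\label{thm:lower}
Let $d$ satisfy (\ref{eq:formula}) and let $r\geq1$. There are $c,\tau_{0}>0$, depending only on $d$ and
$r$, with the following property. For every $\tau\leq\tau_{0}$ and every update (\ref{eq:general}), there is
a smooth solution with $u=0$, $p=0$ near $t=0$ and $\|p\|_{H^{r}(0,1;P)}=1$ for which
\[
\tau\sum_{0<t_{n}\leq1}|p^{n}-p(t_{n})|^{2}\geq c\,\tau^{r}.
\]
\end{theorem}

\begin{proof}
Write $Dv^{n}=\tau^{-1}\sum_{i\geq0}\delta_{i}v^{n-i}$. Here $\delta_{0}=d(1)>0$, since $d(0)=1$ and $d$ has no zero
in $[0,1]$. Put $\kappa=\sqrt{\tau/\delta_{0}}$ and $N=\lfloor1/(16\kappa)\rfloor$. Fix a nonzero
$\psi\in C_{c}^{\infty}(0,1/16)$. For $j\geq1$ let $\phi_{j}$ be $\cos(jx_{1})$, normalized in $P$, and consider
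\[
u=0,\qquad p(t)=\psi\big(t/\sqrt{\delta_{0}\tau}\big)\,\phi_{j},\qquad f=\nabla p.
\]
Then $p(t_{n})=\psi^{n}\phi_{j}$, where $\psi^{n}=\psi(n\kappa)$ vanishes for $n>N$. Let
$\Psi=(\psi^{1},\dots,\psi^{N})$, and let $|\cdot|$ denote also the Euclidean norm.

The iterates have the form $Bu^{n}=g^{n}\phi_{j}$ and $p^{n}=q^{n}\phi_{j}$. With
$x=\tau j^{2}/(\delta_{0}+\tau j^{2})$, they obey
\[
g^{n}=x(\psi^{n}-q^{n})-\frac{1-x}{\delta_{0}}\sum_{i\geq1}\delta_{i}g^{n-i},\qquad
q^{n}=\sum_{i<n}c_{n,i}g^{i}.
\]
By induction, $g^{n}$ and $q^{n}$ are polynomials in $x$ of degree at most $n$. They vanish at $x=0$, and
their coefficients do not depend on $j$. Substitute $x=\sin^{2}\theta$. Then $Q(\theta)=(q^{1},\dots,q^{N})$ is
a vector trigonometric polynomial of degree at most $2N$, with $Q(0)=0$. The mode $j$ corresponds to
$\theta_{j}=\arctan(j\kappa)$.

Let $W=\max|Q|$, which is attained in $[0,\pi/2]$. Bernstein's inequality, applied to each scalar
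projection of $Q$, gives $|Q^{\prime}|\leq2NW\leq W/(8\kappa)$. Suppose that
$|Q(\theta_{j})-\Psi|\leq|\Psi|/2$ for all $j\geq1$. Every point of $[0,\pi/2]$ lies within $\kappa$ of some
$\theta_{j}$, so $W\leq\frac32|\Psi|+\frac18W$, and hence $W\leq2|\Psi|$. But $Q(0)=0$ and $\theta_{1}\leq\kappa$, so
$|Q(\theta_{1})|\leq W/8\leq|\Psi|/4$. For small $\tau$ we have $\Psi\neq0$, and this contradicts the
supposition at $j=1$.

Thus, for some $j$, the squared error is at least $\tau|\Psi|^{2}/4$. As $\tau\rightarrow0$,
\[
\tau|\Psi|^{2}\sim(\delta_{0}\tau)^{1/2}\|\psi\|_{L^{2}}^{2},\qquad
\|p\|_{H^{r}(0,1;P)}^{2}\sim(\delta_{0}\tau)^{1/2-r}\|\psi^{(r)}\|_{L^{2}}^{2}.
\]
Normalizing $p$ completes the proof.
\end{proof}

These solutions satisfy (a)--(c) of Theorem \ref{thm:main} with $\Lambda$ independent of $\tau$. For
$2\leq r\leq2k$, the two theorems therefore identify $\tau^{r/2}$ as the best possible worst-case
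pressure error on this class, and (\ref{eq:method}) attains it.

\section{Conclusion}

For sufficiently regular flows, one velocity step and one pointwise pressure update per time
step suffice for any order of accuracy. The velocity step may be implicit or, under a parabolic
CFL condition, explicit. The gain comes from the terms in $\varepsilon$, and $\beta=0$ is allowed. Its cost is
the storage of $O(r)$ pressure fields, a more accurate start, and extra time regularity of the
pressure, which Section 3 shows to be necessary.

The results concern constant time steps. The choice of $\varepsilon$ requires lower bounds for $m$ and
$\lambda$, the constant $c_{0}$ has not been optimized, and the error constants depend on the viscosity.
No computations are reported here. The most useful next step would be to find the exact stability
region in $(\alpha,\beta,\varepsilon)$ and to test the method at high Reynolds numbers.

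\begin{thebibliography}{99}

\bibitem{B06} C. Bacuta, A unified approach for Uzawa algorithms, SIAM J. Numer. Anal. 44 (2006)
2633--2649.

\bibitem{CL24} A. \c{C}{\i}b{\i}k, W. Layton, Convergence of a Ramshaw-Mesina iteration,
arXiv:2403.04702 (2024).

\bibitem{CSL24} A. \c{C}{\i}b{\i}k, F. Siddiqua, W. Layton, The Ramshaw-Mesina hybrid algorithm
applied to the Navier Stokes equations, arXiv:2404.11755 (2024).

\bibitem{EZ64} H. Ehlich, K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Math. Z. 86
(1964) 41--44.

\bibitem{FW76} B.A. Francis, W.M. Wonham, The internal model principle of control theory,
Automatica 12 (1976) 457--465.

\bibitem{GR86} V. Girault, P.-A. Raviart, Finite Element Methods for Navier-Stokes Equations,
Springer, 1986.

\bibitem{GAL07} W.M. Griggs, B.D.O. Anderson, A. Lanzon, A ``mixed'' small gain and passivity
theorem in the frequency domain, Systems Control Lett. 56 (2007) 596--602.

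\bibitem{GM15} J.-L. Guermond, P. Minev, High-order time stepping for the incompressible
Navier-Stokes equations, SIAM J. Sci. Comput. 37 (2015) A2656--A2681.

\bibitem{GM17} J.-L. Guermond, P. Minev, High-order time stepping for the Navier-Stokes equations
with minimal computational complexity, J. Comput. Appl. Math. 310 (2017) 92--103.

\bibitem{GMS06} J.-L. Guermond, P. Minev, J. Shen, An overview of projection methods for
incompressible flows, Comput. Methods Appl. Mech. Engrg. 195 (2006) 6011--6045.

\bibitem{HW96} E. Hairer, G. Wanner, Solving Ordinary Differential Equations II, 2nd ed.,
Springer, 1996.

\bibitem{HS25} F. Huang, J. Shen, Stability and error analysis of a new class of higher-order
consistent splitting schemes for the Navier-Stokes equations, arXiv:2507.01296 (2025).

\bibitem{L91} C. Lubich, On the convergence of multistep methods for nonlinear stiff differential
equations, Numer. Math. 58 (1991) 839--853.

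\bibitem{OA10} T. Ohwada, P. Asinari, Artificial compressibility method revisited: asymptotic
numerical method for incompressible Navier-Stokes equations, J. Comput. Phys. 229 (2010)
1698--1723.

\bibitem{RM91} J.D. Ramshaw, G.L. Mesina, A hybrid penalty-pseudocompressibility method for
transient incompressible fluid flow, Comput. Fluids 20 (1991) 165--175.

\bibitem{S93} J. Shen, A remark on the projection-3 method, Internat. J. Numer. Methods Fluids 16
(1993) 249--253.

\bibitem{Anon26} A second-order decoupled finite element method for Navier-Stokes with optimal
fully discrete error estimates for both velocity and pressure, arXiv:2612.30121 (2026).

\end{thebibliography}

\end{document}
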